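\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Differentially Private Learning of Every Exponential Family:\\ Polynomial Time and Doubly Logarithmic Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every exponential family that can be sampled efficiently can also be learned efficiently under $(\epsilon,\delta)$-differential privacy. For a family with $d$ parameters, our algorithm reaches total variation distance $\alpha$ from
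$\tilde O(d/\alpha^2+d/(\alpha\epsilon))$
samples, which is optimal in the worst case up to logarithmic factors. We assume nothing about condition numbers, log-concavity or the form of the sufficient statistic. The range $R$ of the family enters the sample size only through powers of $\log\log R$, and the running time only through powers of $\log R$.
The main ingredient is a private replacement for the sample mean that does not need to know the family. For any distribution $P$, it returns, up to a tiny additive error, the mean of a distribution within relative entropy $\tilde O(d/(\epsilon n))$ of $P$. It is computed by a noisy binary search over the logarithms of the weights of all data points at once. For families with bounded integer statistics on a finite domain, no parameter bounds are needed.
\end{abstract}

\section{Introduction}

Exponential families are the standard models of parametric statistics. They have densities of the form $p_\theta(x)=\exp(\ip{\theta}{T(x)}-A(\theta))$, and they include the exponential, Gaussian, Gamma and Dirichlet laws, Markov random fields, and maximum entropy distributions on combinatorial objects. They share one recipe for estimation: average the sufficient statistic $T$ over the sample, and choose the member of the family with that mean.

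When the sample consists of personal records, one would like a version of this recipe that satisfies differential privacy (DP)~\cite{DMNS}. The usual approach is to clip $T$ and add noise to its average~\cite{BS}. This works only if the clipping region and the noise match the scale of the unknown distribution in every direction. Those scales can differ by many orders of magnitude, and in a general family they may be set by rare events.

For the exponential distribution, Mahpud and Sheffet~\cite{MS} avoid this difficulty with a private binary search for a quantile on a logarithmic grid. Their learner is efficient and uses $\tilde O(1/\alpha^2+1/(\alpha\epsilon))$ samples. Its cost does not depend on the true rate, and it grows only doubly logarithmically with the range of possible rates. They ask whether their techniques extend to multi-parameter exponential families.

Existing results each give up one of these features. McMillan, Smith and Ullman~\cite{MSU} treat one-parameter families under regularity conditions. Zampetakis and Zhou~\cite{ZZ} give an efficient algorithm in high dimensions, using sampling, projection and moment-matching oracles. They require log-concave distributions and polynomial statistics, and their sample size is exponential in the condition number of the Fisher information. Private hypothesis selection over a grid of parameters~\cite{BKSW} takes exponential time and pays $d\log R$ for a range $R$. Afzali et al.~\cite{AABK} recently showed that all learnable classes are privately learnable, which removes the range but gives bounds at least quadratic in $d$. Efficient learners with near-optimal sample size are known for particular families, notably Gaussians~\cite{HKMN}.

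Our goal is to keep all of these features for \emph{every} exponential family, under approximate DP. The only access to the family that we use is a sampler, the statistic $T$, and a separation oracle for the parameter set. We prove (Theorem~\ref{thm:main}) that
\[
n=O\!\left(\frac{dL^3}{\alpha^2}+\frac{dL^5}{\alpha\epsilon}\right),
\qquad L=O\!\left(\log\frac{nd}{\delta\beta}+\log\log R\right),
\]
samples and polynomial time suffice to reach total variation distance $\alpha$ with probability $1-\beta$.

Section~\ref{sec:stat} constructs the private sufficient statistic. It shrinks $\tilde O(d)$ data points until no point has large leverage, and then adds noise shaped like the weighted data. Noise of this shape was introduced in~\cite{BGSUZ} and made efficient in~\cite{BHS,KDH}, for well-concentrated data. For arbitrary data, repeatedly deleting points of large leverage can cost a factor $\log R$~\cite{DV}. Rescaling them in the manner of Maronna~\cite{Mar} and Forster~\cite{For} avoids this loss, but one record can then change the weights of the others enormously.

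Our main technical contribution is a way to make this rescaling private. We determine the logarithms of the weights from coarse precision to fine, in about $\log\log R$ strongly convex steps. The geometrically shrinking noise is in the spirit of iterative localization~\cite{FKT}. A maximum principle keeps all leverages small throughout the search, and small leverages in turn make every step insensitive.

Section~\ref{sec:learn} turns this statistic into a learner. Its first step reduces maximum likelihood to sampling, and is related to the equivalence between maximum entropy and counting in~\cite{SV}. Its second step obtains the right dependence on $\alpha$ and $\epsilon$, using a truncated form of $\ell_1$ Lewis weights~\cite{CP}. Sections~\ref{sec:app}--\ref{sec:nobounds} discuss applications, lower bounds and the removal of prior bounds.

Our contributions are as follows.
\begin{itemize}
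\item One polynomial-time private mechanism replaces the sample mean in all exponential families simultaneously. Maximum likelihood applied to its output has squared Hellinger error $\tilde O(d/(\epsilon n))$.
\item Private learning in total variation reduces to sampling, with near-optimal sample size and no regularity conditions.
\item The range costs only $\mathrm{poly}(\log\log R)$ in every dimension. For finite families with integer statistics it need not be supplied.
\end{itemize}

\section{Preliminaries}

Throughout, $\alpha,\beta,\epsilon,\delta\in(0,1)$ and $R\ge3$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. For a large absolute constant $C_0$, we set
\[
L=\left\lceil C_0\ln\frac{nd\ln R}{\delta\beta}\right\rceil .
\]
An event is \emph{negligible} if its probability is $O(n^2d\,e^{-L})$. The negligible events in each proof then have total probability at most $\beta/4$.

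We write $|\cdot|$ for the Euclidean norm and $\|v\|_M=\sqrt{v^\top Mv}$. Running times are in the real-number model, with access to Gaussian random variables.

\subsection{Differential Privacy}

\begin{definition}
An algorithm $\mathcal M$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'\in\X^n$ that differ in one entry.
\end{definition}

We use two standard facts.
\begin{itemize}
\item Adding $\mathcal N(0,s^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $s>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$~\cite{DR}.
\item Running a $(1,\delta)$-DP algorithm on $m$ of the $n$ records, chosen uniformly without replacement, is $(\ln(1+(e-1)m/n),\delta)$-DP~\cite{BBG}.
\end{itemize}
We also use a simple case of the principle that privacy prevents overfitting~\cite{DFHPRR}.

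\begin{fact}\label{fact:gen}
Let $x_1,\dots,x_m$ be i.i.d.\ from $P$. Suppose a $(1,\delta')$-DP algorithm always outputs a function $h$ with $\E_Pe^h\le K$. Then $\Pr[\max_ih(x_i)>L]\le m(eKe^{-L}+\delta')$.
\end{fact}
\begin{proof}
If $x_i$ is replaced in the input by an independent copy, then $h(x_i)>L$ has probability at most $Ke^{-L}$, by Markov's inequality. Apply the definition of privacy and a union bound.
\end{proof}

\subsection{Probabilistic Background}

We write $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. Recall that $H^2\le\KL$ and $\TV\le\sqrt{\KL}$, and recall the variational formula
\begin{equation}\label{eq:dv}
\ln\E_Pe^{f}=\sup_Q\{\E_Qf-\KL(Q\|P)\}.
\end{equation}

Fix a statistic $T:\X\to\R^d$. Put $D=d+1$ and $z(x)=(1,T(x))\in\R^D$. We call a function $h(x)=\ip{w}{z(x)}$ \emph{affine}. Let $\phi(t)$ be $t$ clipped to $[-2,L]$. The function $(e^t-1-t)/t^2$ is increasing and exceeds $1/4$ at $t=-2$. Hence
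\begin{equation}\label{eq:phi}
\phi(t)+\phi(t)^2/4\le e^t-1\qquad\text{for all }t\in\R .
\end{equation}

\begin{lemma}\label{lem:unif}
Fix a measurable $c:\X\to[0,1]$, and let $x_1,\dots,x_m$ be i.i.d.\ from $P$, with $m\le n$. With probability at least $1-e^{-L}$, every affine $h$ satisfies, writing $\phi$ for $\phi\circ h$,
\[
\sum_{i=1}^m\big[c\,(\phi+\phi^2/16)\big](x_i)\le m\,\E_P\big[c\,(\phi+\phi^2/8)\big]+O(DL^3).
\]
\end{lemma}
The proof, by offset symmetrization~\cite{LRS}, is in Appendix~\ref{app:unif}.

\subsection{Exponential Families}

An exponential family consists of distributions $P_\theta$ with densities $p_\theta=\exp(\ip{\theta}{T}-A(\theta))$ with respect to an arbitrary base measure. The parameter ranges over a compact convex set $\Theta\subset\R^d$.

\begin{definition}\label{def:range}
The family has \emph{range $R$} if $\Theta$ contains a ball of radius $1/R$, and $|\theta|\le R/2$ and $\E_{P_\theta}|T|\le R$ for all $\theta\in\Theta$. \emph{Oracle access} to the family means that we can evaluate $T$, call a separation oracle for $\Theta$, and draw from $P_\theta$ for any $\theta\in\Theta$.
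\end{definition}

We measure the accuracy of an estimated mean in the following two ways.

\begin{definition}
A vector $y\in\R^d$ is a \emph{$\kappa$-proxy} for $P$ if some distribution $Q$, under which $T$ is bounded, satisfies
\[
\KL(Q\|P)+R\,|\E_QT-y|\le\kappa .
\]
It is a \emph{$\kappa$-subgradient at $\theta$} if $A(\theta')\ge A(\theta)+\ip{\theta'-\theta}{y}-\kappa$ for all $\theta'\in\Theta$.
\end{definition}

\begin{fact}\label{fact:sub}
In a family of range $R$:
\begin{enumerate}
\item[(a)] A $\kappa$-proxy for $P_\theta$ is a $\kappa$-subgradient at $\theta$.
\item[(b)] If $y$ is a $\kappa$-subgradient at $\theta$ and a $\kappa'$-subgradient at $\theta'$, then $H^2(P_\theta,P_{\theta'})\le\kappa+\kappa'$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), apply \eqref{eq:dv} to $f=\ip{\theta'-\theta}{T}$ and use $|\theta'-\theta|\le R$. For (b), apply both subgradient inequalities at the midpoint. This gives
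\[
\textstyle\int\sqrt{p_\theta p_{\theta'}}=\exp\big(A(\frac{\theta+\theta'}2)-\frac{A(\theta)+A(\theta')}2\big)\ge e^{-(\kappa+\kappa')/2}.\qedhere
\]
\end{proof}

\section{A Differentially Private Sufficient Statistic}\label{sec:stat}

In this section $P$ is any distribution with $\E_P|T|\le R$, and the goal is to release a proxy for it.

Given vectors $z_1,\dots,z_m\in\R^D$, a small $\gamma>0$, and log-weights $u\in[0,\infty)^m$, define
\[
M(u)=\gamma I+\sum_ie^{-u_i}z_iz_i^\top,\qquad \ell_i(u)=e^{-u_i}z_i^\top M(u)^{-1}z_i .
\]
The numbers $\ell_i$ are the \emph{leverages}, and they sum to at most $D$. By the Cauchy--Binet formula, $\det M(u)$ is a nonnegative combination of exponentials of linear forms. So $\ln\det M(u)$ is convex, and its $i$th partial derivative is $-\ell_i(u)$.

Minimizing $B\ln\det M(u)+\sum_iu_i$ therefore makes every leverage at most $1/B$, and it changes at most $BD$ weights. In one dimension this amounts to clipping at a high quantile. The minimizer is unstable, so we approach it by a noisy binary search whose precision $\Delta_k$ halves in every round.

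\begin{algorithm}[ht]
\caption{Private Sufficient Statistic}\label{alg:stat}
\begin{algorithmic}
\State \textbf{Input:} $x_1,\dots,x_n$, range $R$, privacy parameters $\epsilon,\delta$, failure probability $\beta$.
\State \textbf{Output:} $y\in\R^d$.
\State Denote $B=10^6L^5$, \ $\rho=e^LR$, \ $\gamma=1/(4\rho^4)$, \ $J=\lceil\log_2\ln(16B\rho^6)\rceil$, \ $\Delta_k=2^{J-k}$.
\State Keep $m=\lfloor\epsilon n/2\rfloor$ random records. Set $z_i\gets z(x_i)$ if $|T(x_i)|\le\rho$, and $z_i\gets0$ otherwise.
\State $v^0\gets0\in\R^m$
\For{$k=0$ \textbf{to} $J-1$}
\State $\displaystyle u^k\gets\argmin_{u\ge0}F_k(u)$, where $\displaystyle F_k(u)=B\ln\det M(u)+\sum_iu_i+\sum_{l=0}^k\frac{|u-v^l|^2}{12J\Delta_l}$
\State $v^{k+1}\gets u^k+\Delta_{k+1}\xi^{k+1}$, where $\xi^{k+1}\sim\mathcal N(0,I_m/(16L))$
\EndFor
\State $\bar u_i\gets\max\{v^J_i-1,0\}$ and $c_i\gets e^{-\bar u_i/2}$ for all $i$
\State $Y=(Y_0,Y_1)\gets\sum_ic_iz_i+M(\bar u)^{1/2}g$, where $g\sim\mathcal N(0,I_D)$, $Y_0\in\R$, $Y_1\in\R^d$
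\State \Return $y=Y_1/Y_0$
\end{algorithmic}
\end{algorithm}

Our choice of $L$ ensures $J\le L$. The weights and the matrix $M(\bar u)$ are never released. The analysis rests on the following deterministic lemma.

\begin{lemma}[Invariants of the search]\label{lem:inv}
Let $k<J$, and suppose $\|\xi^l\|_\infty\le1$ for $1\le l\le k$.
\begin{enumerate}
\item[(a)] We have $\ell_i(u^k)\le 3/(2B)$ for all $i$, and at most $2BD$ coordinates of $u^k$ are nonzero.
\item[(b)] Fix $j$. Let $\tilde u^k$ minimize $F_k$ after $z_j$ is replaced by $0$, keeping $v^0,\dots,v^k$ unchanged outside coordinate $j$. Then
\[
|u^k_{-j}-\tilde u^k_{-j}|\le 24J\Delta_{k+1}/\sqrt B,
\]
where the subscript $-j$ omits coordinate $j$.
\end{enumerate}
If $\|\xi^l\|_\infty\le1$ for all $l\le J$, then $\ell_i(\bar u)\le12/B$ for all $i$, and $c_i=1$ for all but $2BD$ indices.
\end{lemma}

\begin{lemma}[Privacy of Algorithm~\ref{alg:stat}]\label{lem:priv}
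As a function of the $m$ retained records, $Y$ is $(1,11e^{-L})$-DP. Consequently, Algorithm~\ref{alg:stat} is $(\epsilon,\delta)$-DP.
\end{lemma}
These two lemmas are proved in Appendices~\ref{app:inv} and~\ref{app:priv}.

\begin{lemma}[Utility of Algorithm~\ref{alg:stat}]\label{lem:util}
Suppose the records are i.i.d.\ from $P$, with $\E_P|T|\le R$, and $n\ge CdL^5/\epsilon$. Outside a negligible event, $y$ is an $O(dL^5/(\epsilon n))$-proxy for $P$ and $|y|\le\rho+1$.
\end{lemma}
\begin{proof}[Proof sketch]
By duality, it suffices to bound $\ip{w}{Y}$ for the worst affine function $h=\ip wz$ with $\E_Pe^h=1$. This function depends on the data only through $Y$, which is private. So it is at most $L$ on every record, by Fact~\ref{fact:gen}. Since the leverages are small, the Gaussian noise acts as a mild positive reweighting of the records. Lemma~\ref{lem:unif} then gives the bound. The full proof is in Appendix~\ref{app:util}.
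\end{proof}

\begin{theorem}\label{thm:stat}
Algorithm~\ref{alg:stat} is $(\epsilon,\delta)$-DP and runs in time $\mathrm{poly}(n,d,L,\log R)$. Let $\kappa\in(0,1)$, and let $P$ be any distribution with $\E_P|T|\le R$. Given
\[
n\ge\frac{CdL^5}{\kappa\epsilon}
\]
samples from $P$, the algorithm outputs a $\kappa$-proxy for $P$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
Privacy and accuracy are Lemmas~\ref{lem:priv} and~\ref{lem:util}. Their proofs allow each $u^k$ to be computed with Euclidean error $1/B$. The function $F_k$ is $(B+1)$-smooth and $1/(6J\Delta_0)$-strongly convex, and $\Delta_0=O(L+\log R)$. So projected gradient descent reaches this accuracy in polynomial time.
\end{proof}

\begin{corollary}\label{cor:mle}
In Theorem~\ref{thm:stat}, let $P=P_{\theta^*}$ belong to a family of range $R$, and let $\hat\theta$ maximize $\ip\theta y-A(\theta)$ over $\Theta$. Then $H^2(P_{\hat\theta},P_{\theta^*})\le\kappa$ with probability at least $1-\beta$.
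\end{corollary}
\begin{proof}
The vector $y$ is a $0$-subgradient at $\hat\theta$. Apply Fact~\ref{fact:sub}.
\end{proof}

\section{Learning in Total Variation from a Sampler}\label{sec:learn}

Corollary~\ref{cor:mle} leaves two tasks. We must compute $\hat\theta$ without access to $A$. We must also improve the resulting bound for total variation, which is $\tilde O(d/(\alpha^2\epsilon))$.

\subsection{Decoding the Statistic}

By Fact~\ref{fact:sub}(a), running Algorithm~\ref{alg:stat} on \emph{synthetic} samples from $P_\theta$ gives an approximate subgradient of $A$ at $\theta$. This is enough for the ellipsoid method.

\begin{lemma}\label{lem:decode}
There is a procedure $\textsc{Decode}(y,\eta)$, for $\eta\in(0,1)$, that uses oracle access to a family of range $R$ and runs in time polynomial in $d$, $1/\eta$, $\log(R/\beta)$ and $\log(2+|y|)$. It returns a point $\bar\theta\in\Theta$, a finite mixture $P_0$ of members of the family, and a vector $m_0$. With probability at least $1-\beta/4$:
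\begin{enumerate}
\item[(a)] $y$ is a $2\eta$-subgradient at $\bar\theta$.
\item[(b)] There is a distribution $Q_0$, under which $T$ is bounded, with $\TV(Q_0,P_0)\le\sqrt\eta$ and $R|\E_{Q_0}T-m_0|\le\eta$. Whenever $y$ is a $\kappa$-subgradient at $\theta\in\Theta$, we have $\KL(Q_0\|P_\theta)\le\kappa+2\eta$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:decode}.

\subsection{Refining the Estimate}

The mixture $P_0$ is public, so we may use it to design a bounded statistic. Fix $a\in(0,1/100]$, and in this subsection put $\gamma=a^6/R^4$. For a matrix $M\succ0$ define
\[
r_M(x)=\frac{\|z(x)\|_{M^{-1}}}{\sqrt D},\qquad
c_M(x)=\min\Big\{1,\ \frac1{r_M(x)},\ \frac1{a\,r_M(x)^2}\Big\}.
\]
For every $M$ and $x$,
\begin{equation}\label{eq:c}
c_M\|z\|_{M^{-1}}\le\sqrt D,\qquad c_M\|z\|^2_{M^{-1}}\le D/a .
\end{equation}

\begin{lemma}\label{lem:lewis}
Suppose we can sample from $P_0$, and $\E_{P_0}|T|\le R$. In time $\mathrm{poly}(d,1/a,L,\log R)$ we can compute $M\succ0$ such that, with probability at least $1-e^{-L}$,
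\[
\E_{P_0}\frac1{c_M+a}\le3\qquad\text{and}\qquad \gamma I+\E_{P_0}[c_Mzz^\top]\succeq\frac M3 .
\]
\end{lemma}
The proof is in Appendix~\ref{app:lewis}.

Put $\omega=c_M+a$, which takes values in $[a,2]$. The distributions $\tilde P_\theta\propto\omega P_\theta$ form another exponential family, of range $2R/a$, which we can sample by rejection. We estimate the mean of $\omega z$ in two parts. The part $c_Mz$ is bounded, so the Gaussian mechanism applies to it. The part $az$ is unbounded, but its coefficient is small enough that the rough estimate $m_0$ suffices.

\begin{algorithm}[ht]
\caption{Private Exponential Family Learning}\label{alg:learn}
\begin{algorithmic}
\State \textbf{Input:} two disjoint samples $S_1,S_2$ of size $n$, oracle access to the family, $R,\alpha,\beta,\epsilon,\delta$.
\State \textbf{Output:} $\hat\theta\in\Theta$.
\State Denote $a=\alpha/C_1$ for a large constant $C_1$, \ $\eta=(a/(20D))^2$, \ $s=4\sqrt{DL}/(\epsilon n)$.
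\State $y\gets$ Algorithm~\ref{alg:stat} on $S_1$
\State Obtain $P_0$ and $m_0$ from $\textsc{Decode}(y,\eta)$, and obtain $M$ from Lemma~\ref{lem:lewis}.
\State $Y=(Y_0,Y_1)\gets\frac1n\sum_{x\in S_2}c_M(x)z(x)+a\,(1,m_0)+sM^{1/2}g$, where $g\sim\mathcal N(0,I_D)$
\State \Return the point $\hat\theta$ found by $\textsc{Decode}(Y_1/Y_0,\,a^2)$ for the family $\{\tilde P_\theta\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Privacy of Algorithm~\ref{alg:learn}]\label{lem:priv2}
Algorithm~\ref{alg:learn} is $(\epsilon,\delta)$-DP.
\end{lemma}
\begin{proof}
The sample $S_1$ is used only through $y$, to which Lemma~\ref{lem:priv} applies. For fixed $M$, the average over $S_2$ has sensitivity at most $2\sqrt D/n$ in the norm $\|\cdot\|_{M^{-1}}$, by \eqref{eq:c}. So $Y$ is $(\epsilon,e^{-L})$-DP as a function of $S_2$.
\end{proof}

\begin{lemma}[Utility of Algorithm~\ref{alg:learn}]\label{lem:util2}
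Suppose the records are i.i.d.\ from $P_{\theta^*}$ with $\theta^*\in\Theta$, and $n\ge C(dL^3/a^2+dL^5/(a\epsilon))$. Then $\TV(P_{\hat\theta},P_{\theta^*})=O(a)$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}[Proof sketch]
The first stage gives $\KL(Q_0\|P_{\theta^*})\le a$. Up to a tiny remainder, the Gaussian noise equals $\E_{Q_0}[\zeta z]$ for a function $\zeta$ with $|\zeta|\le a$. Together with $a(1,m_0)$, it is therefore the moment vector of the \emph{nonnegative} measure $(a+\zeta)Q_0$. It follows that $Y_1/Y_0$ is an $O(a^2)$-subgradient at $\theta^*$ for the reweighted family. This gives Hellinger error $O(a)$ in that family. The Cauchy--Schwarz inequality and the bound on $\E[1/\omega]$ then give total variation error $O(a)$ in the original family. The full proof is in Appendix~\ref{app:util2}.
\end{proof}

\begin{theorem}\label{thm:main}
There is an $(\epsilon,\delta)$-DP algorithm with the following guarantee for every $d$-parameter exponential family of range $R$. Given oracle access to the family and
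\[
n\ge C\left(\frac{dL^3}{\alpha^2}+\frac{dL^5}{\alpha\epsilon}\right),\qquad L=\left\lceil C_0\ln\frac{nd\ln R}{\delta\beta}\right\rceil,
\]
samples from any $P_{\theta^*}$ with $\theta^*\in\Theta$, it outputs $\hat\theta\in\Theta$ such that $\TV(P_{\hat\theta},P_{\theta^*})\le\alpha$ with probability at least $1-\beta$. Its running time and number of oracle calls are $\mathrm{poly}(n,\log R)$.
\end{theorem}
\begin{proof}
Split the sample in half and apply Lemmas~\ref{lem:priv2} and~\ref{lem:util2}, with $C_1$ large enough. The running time follows from Theorem~\ref{thm:stat} and Lemmas~\ref{lem:decode} and~\ref{lem:lewis}. The subroutines that use synthetic samples see only privatized quantities, so we may stop them when they exceed their polynomial time bounds.
\end{proof}

\begin{remark}
A sampler with inverse-polynomial error in total variation suffices, since it is called polynomially many times. Privacy holds whether or not the sampler or the model is correct.
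\end{remark}

\section{Applications}\label{sec:app}

\paragraph{Classical families.}
For the exponential distribution one can take $R=O(\lambda_{\max}/\lambda_{\min})$ after rescaling. Theorem~\ref{thm:main} then gives the bound of~\cite{MS} up to powers of $L$, although under approximate rather than pure DP. The same algorithm handles the Gamma, log-normal, Dirichlet and Wishart families. In each case $R$ is polynomial in the dimension and in the usual upper and lower parameter bounds.

For Gaussians in $\R^k$ it uses $\tilde O(k^2/\alpha^2+k^2/(\alpha\epsilon))$ samples. This matches~\cite{HKMN} up to powers of $L$, without sum-of-squares programming.

\paragraph{Ferromagnetic Ising models.}
Consider the zero-field Ising model on a graph with edge set $E$ and couplings in $[0,K]$. It can be sampled in polynomial time at every temperature~\cite{JS,RW}. It can therefore be learned privately in polynomial time from $\tilde O(|E|/\alpha^2+|E|/(\alpha\epsilon))$ samples, where $K$ enters only through $\log\log K$. Here the Fisher information can be exponentially small in $K$.

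\section{Lower Bounds}\label{sec:lb}

Known lower bounds limit how far Theorems~\ref{thm:stat} and~\ref{thm:main} can be improved.

\paragraph{The sample size.}
The distributions with full support on $d+1$ points form a $d$-parameter exponential family. For $\delta\le\epsilon$, learning them to expected total variation error $\alpha$ requires $\Omega(d/\alpha^2+d/(\alpha\epsilon))$ samples~\cite{ASZ}. So Theorem~\ref{thm:main} is optimal up to powers of $L$, even among inefficient algorithms.

\paragraph{The privacy notion.}
Under pure DP, learning $\mathcal N(\theta,I_d)$ with $|\theta|\le R$ requires $\Omega(d\log R/\epsilon)$ samples, by packing~\cite{BKSW}. The doubly logarithmic dependence of~\cite{MS} therefore cannot extend to all families with $\delta=0$.

\paragraph{The range.}
If $P$ is supported on $\{1,\dots,R\}$, rounding a proxy gives a point between the extremes of its support. This is the interior point problem, which requires $\Omega(\log^*R)$ samples when $\epsilon$ and $n^2\delta$ are small constants~\cite{BNSV}. So Theorem~\ref{thm:stat} must have some dependence on $R$.

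\begin{remark}
Even without privacy, the plain sample mean cannot replace Algorithm~\ref{alg:stat}. Take points $o_0,o_1$ and $a_j,b_j$ for $j\le N$, and put $v_j=(1,j,j^2)$. Define
\[
T(o_t)=(0,t),\qquad T(a_j)=(v_j,0),\qquad T(b_j)=(2v_j,n/2).
\]
Let $P$, which is also the base measure, give mass $1/(2nN)$ to each $a_j$ and $b_j$, and split the rest equally between $o_0$ and $o_1$. With constant probability, the sample contains one $a_j$ and no other rare point, and $o_1$ has frequency about $1/2$.

Any $Q$ with the same mean as this sample is supported on $\{o_0,o_1,a_j,b_j\}$ and has $Q(a_j)+2Q(b_j)=1/n$. The maximum likelihood estimate, in the closure of the family, is the one that minimizes $\KL(Q\|P)=(Q(a_j)+Q(b_j))\ln N+O(1)$. As $N\to\infty$ it has $Q(b_j)\to1/(2n)$, which forces $Q(o_1)\approx1/4$. So its error is constant, although $d=4$ and $n$ is arbitrarily large.
\end{remark}

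\section{Removing the Prior Bounds}\label{sec:nobounds}

A user with no bounds can set $\ln R=n^{10}$. This keeps the running time polynomial and gives $L=O(\log(nd/(\delta\beta)))$. For discrete families, one fixed choice of $R$ covers all parameters.

\begin{theorem}\label{thm:finite}
Let $\X$ be finite with the counting measure, and let $T$ take integer values in $[-K,K]^d$, where $K\ge1$. Suppose a sampler is available for every $\theta\in\R^d$. Then Theorem~\ref{thm:main} holds for \emph{every} $\theta^*\in\R^d$, with
\[
\ln R=O\big(d\ln(2dK)+\ln\ln(4n|\X|/(\alpha\beta))\big).
\]
\end{theorem}
\begin{proof}
Put $\tau=\alpha\beta/(4n)$, and consider the following linear system in $w\in\R^D$:
\[
\ip w{z(x)}=\ln p_{\theta^*}(x)\ \text{ if } p_{\theta^*}(x)\ge\tau/|\X|,\qquad
\ip w{z(x)}\le\ln(\tau/|\X|)\ \text{ otherwise}.
\]
It is feasible, since $w=(-A(\theta^*),\theta^*)$ satisfies it. Its matrix is integral. Cramer's rule, applied to a minimal face, gives a solution $w=(w_0,\theta')$ with $\|w\|_\infty\le D!\,K^D\ln(|\X|/\tau)$.

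The function $e^{\ip wz}$ is within $\tau$ of $p_{\theta^*}$ in $\ell_1$. Hence $\TV(P_{\theta'},P_{\theta^*})\le\tau$, and samples of size $n$ from the two laws can be coupled to agree with probability $1-\beta/4$. Apply Theorem~\ref{thm:main} with $\alpha/2$ and $\beta/2$ to the ball of radius $R/2$, where $R=2(DK)^{D+1}\ln(|\X|/\tau)$.
\end{proof}

For example, weighted spanning trees can be sampled exactly using determinants. So they can be learned privately in polynomial time from $\tilde O(|E|/\alpha^2+|E|/(\alpha\epsilon))$ samples, for arbitrary positive edge weights.

\section{Conclusion}

Binary search on a logarithmic scale has a multivariate form, and it yields a private sufficient statistic for all exponential families at once. Given a sampler, this leads to an efficient learner with near-optimal sample size. Under approximate DP, this answers the question of~\cite{MS} about multi-parameter families.

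Several questions remain. We have not optimized the powers of $L$, and in particular $\log(1/\delta)$ multiplies $d$ in our bounds. Can $\log\log R$ be reduced to $\log^*R$ in Theorem~\ref{thm:stat}? Can the optimal sample size under pure DP be attained in polynomial time from a sampler? Finally, our learner relies on convexity in $\theta$, so it does not cover mixtures.

\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

Put $f=c(\phi+\frac3{32}\phi^2)$ and $V=c\phi^2$, so that $f^2\le L^2V$. The quantity to bound is
\[
Z=\sup_h\sum_i\Big[f(x_i)-\E f-\frac{V(x_i)+\E V}{32}\Big].
\]
Let $x_i'$ be an independent sample, let $\sigma_i$ be random signs, and put $t=1/(32L^2)$. Jensen's inequality and symmetry give
\[
\E e^{tZ}\le\E\sup_h\exp\Big(t\sum_i\Big[\sigma_i\big(f(x_i)-f(x_i')\big)-\frac{V(x_i)+V(x'_i)}{32}\Big]\Big).
\]

Condition on the $2m$ points. For a fixed $h$, the expectation over the signs is at most $1$, because
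\[
\tfrac12t^2\big(f(x_i)-f(x_i')\big)^2\le t^2L^2\big(V(x_i)+V(x_i')\big)=\tfrac{t}{32}\big(V(x_i)+V(x_i')\big).
\]
Classify the affine functions by comparing their values at these points with all multiples of $1/n$ in $[-2,L]$. The classes are cut out by $O(n^2L)$ halfspaces in $\R^D$, so there are $e^{O(DL)}$ of them. Within a class, each value of $\phi$ varies by at most $1/n$, so the sum varies by $O(L)$. Hence $\E e^{tZ}\le e^{O(DL)}$, and Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

The optimality conditions for $u^k$ are
\begin{equation}\label{eq:kkt}
\partial_iF_k(u^k)=1-B\ell_i(u^k)+\sum_{l=0}^k\frac{u^k_i-v^l_i}{6J\Delta_l}\ \ge0,\qquad\text{with equality if }u^k_i>0 .
\end{equation}
If $u_i^0>0$, then $1\le B\ell_i(u^0)\le Be^{-u^0_i}|z_i|^2/\gamma\le16B\rho^6e^{-u_i^0}$. Hence $\|u^0\|_\infty\le\Delta_0$.

\emph{A maximum principle.} Suppose $t=u_i-u_i'=\max_p(u_p-u'_p)>0$. Then $M(u)\succeq e^{-t}M(u')$, and so $\ell_i(u)\le\ell_i(u')$. It follows that $\partial_iF_l(u)\ge\partial_iF_l(u')$ for every $l$. We use this to show that
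\begin{equation}\label{eq:step}
\|u^l-u^{l-1}\|_\infty\le\Delta_l\qquad(1\le l\le k).
\end{equation}

Suppose the largest coordinate of $u^l-u^{l-1}$ is positive and is attained at $i$. Then $u^l_i>0$, so $\partial_iF_l(u^l)=0$. Also $\partial_iF_{l-1}(u^l)\ge\partial_iF_{l-1}(u^{l-1})\ge0$. Since $\partial_iF_l-\partial_iF_{l-1}=(u_i-v_i^l)/(6J\Delta_l)$, we get $u^l_i\le v^l_i\le u_i^{l-1}+\Delta_l$.

Similarly, suppose the largest coordinate of $u^{l-1}-u^l$ is positive and is attained at $i$. Then $u_i^{l-1}>0$, so $\partial_iF_{l-1}(u^l)\le\partial_iF_{l-1}(u^{l-1})=0$. Also $\partial_iF_l(u^l)\ge0$. Hence $u^l_i\ge v_i^l\ge u_i^{l-1}-\Delta_l$. This proves \eqref{eq:step}.

\emph{Part (a).} The $\Delta_l$ halve, so \eqref{eq:step} gives
\[
\|u^k-v^l\|_\infty\le\|u^k-u^{l-1}\|_\infty+\Delta_l\le3\Delta_l\qquad(1\le l\le k),
\]
and $\|u^k-v^0\|_\infty\le2\Delta_0$. The sum in \eqref{eq:kkt} has at most $J$ terms, so it lies in $[-\frac12,\frac12]$. Thus $\ell_i(u^k)\le3/(2B)$ for all $i$, and $\ell_i(u^k)\ge1/(2B)$ whenever $u_i^k>0$. Since the leverages sum to at most $D$, part (a) follows.

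\emph{Part (b).} Freeze coordinate $j$ at $u_j^k$. Regard $F_k$ and the modified objective $\tilde F_k$ as functions of the remaining coordinates. Their minimizers on the orthant are $u=u^k_{-j}$ and $\tilde u=\tilde u^k_{-j}$, because coordinate $j$ decouples in $\tilde F_k$. Strong convexity of $\tilde F_k$ and the two optimality conditions give
\[
\frac{|u-\tilde u|^2}{6J\Delta_k}\le\ip{\nabla\tilde F_k(u)-\nabla\tilde F_k(\tilde u)}{u-\tilde u}\le\ip{\nabla\tilde F_k(u)-\nabla F_k(u)}{u-\tilde u}.
\]

Define $\Pi_{ip}=e^{-(u^k_i+u^k_p)/2}z_i^\top M(u^k)^{-1}z_p$. Then $0\preceq\Pi\preceq I$, and $\Pi_{ii}=\ell_i:=\ell_i(u^k)$. Hence $\Pi_{ij}^2\le\ell_i\ell_j$ and $\sum_i\Pi_{ij}^2\le\ell_j$. By the Sherman--Morrison formula, deleting $z_j$ raises $\ell_i$ by $\Pi_{ij}^2/(1-\ell_j)$. Part (a) now gives
\[
|\nabla\tilde F_k(u)-\nabla F_k(u)|\le\frac{B}{1-\ell_j}\Big(\sum_i\Pi_{ij}^4\Big)^{1/2}\le\frac{B\,(3/(2B))^{3/2}}{1-3/(2B)}\le\frac2{\sqrt B}.
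\]
Since $\Delta_k=2\Delta_{k+1}$, this proves (b).

\emph{The final weights.} Since $\Delta_J=1$, we have $u^{J-1}-2\le\bar u\le u^{J-1}$ in every coordinate. So $\bar u_i=0$ whenever $u_i^{J-1}=0$, and $\ell_i(\bar u)\le e^2\ell_i(u^{J-1})\le12/B$.\qed

\subsection{Proof of Lemma~\ref{lem:priv}}\label{app:priv}

Let $S=(z_1,\dots,z_m)$, and let $S^0$ be $S$ with $z_j$ replaced by $0$. We compare the laws, under these two inputs, of the transcript
\[
\big((\xi^k_j,\,v^k_{-j})_{k=1}^J,\ Y\big).
\]
For either input, the transcript determines all the vectors $u^k$ and $v^k$. It therefore also determines the noise vectors that this input would need in order to produce it.

Generate the transcript from one of the two inputs. Except with probability $2mJe^{-2L}\le e^{-L}$, all coordinates of all the actual noise vectors are at most $1/2$ in absolute value. Call this event $\mathcal G$.

\emph{The search.} We claim that on $\mathcal G$, the noise vectors that $S$ needs have sup norm at most $1$, and the conditional means of $v^{k+1}_{-j}$ under $S$ and $S^0$ differ by at most $25J\Delta_{k+1}/\sqrt B$. We argue by induction on $k$. If the noise bound holds through round $k$, then Lemma~\ref{lem:inv}(b) gives the bound on the means. The noise that $S$ needs in round $k+1$ is then at most $\frac12+25J/\sqrt B<1$. There is enough slack here to absorb an error of $1/B$ from a deterministic solver for each $u^k$, by counting that error as part of the noise.

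The coordinates $\xi^k_j$ have the same law under both inputs. So the privacy loss of the $J$ rounds is
\[
\sum_k\big(\ip{b_k}{g_k}+|b_k|^2/2\big),
\]
where the $g_k$ are independent standard Gaussian vectors and $b_k$ is determined by the earlier rounds. On $\mathcal G$ we have $|b_k|\le b:=100J\sqrt{L/B}$. Replace $b_k$ by $0$ whenever $|b_k|>b$. This changes nothing on $\mathcal G$, and it makes $\sum_k\ip{b_k}{g_k}$ subgaussian with variance proxy $Jb^2$. So, outside a further event of probability $e^{-L}$, the loss is at most
\[
b\sqrt{2JL}+Jb^2/2\le1/4,
\]
where we used $J\le L$ and $B=10^6L^5$.

\emph{The last step.} The weights $\bar u_{-j}$ agree under the two inputs. So the conditional laws of $Y$ have the form $\mathcal N(\mu,M_0)$ and $\mathcal N(\mu+c_jz_j,\,M_0+c_j^2z_jz_j^\top)$. After an affine change of variables, they differ in only one coordinate. There they are $\mathcal N(0,1)$ and $\mathcal N(\sqrt r,1+r)$, with
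\[
r=c_j^2z_j^\top M_0^{-1}z_j=\frac{\ell_j(\bar u)}{1-\ell_j(\bar u)}\le\frac{13}B\qquad\text{on }\mathcal G .
\]
Their log density ratio at a point $t$ is at most $r+rt^2/2+|t|\sqrt r$ in absolute value. Under either law, $|t|\le3\sqrt L$ except with probability $2e^{-L}$. In that case the loss is less than $1/4$.

\emph{Conclusion.} In either direction, the total loss exceeds $1/2$ with probability at most $4e^{-L}$. Two inputs that differ in record $j$ have the same $S^0$. Passing through $S^0$ gives $(1,11e^{-L})$-DP. The second claim follows by amplification, since $m/n\le\epsilon/2$.\qed

\subsection{Proof of Lemma~\ref{lem:util}}\label{app:util}

Let $P'$ be $P$ conditioned on $|T|\le\rho$. By Markov's inequality, $P(|T|>\rho)\le e^{-L}$. So, outside a negligible event, we may take the records to be i.i.d.\ from $P'$. Moreover, $\KL(Q\|P)\le\KL(Q\|P')+2e^{-L}$ for every $Q$.

\emph{Duality.} Put $\psi(\theta)=\ln\E_{P'}e^{\ip\theta T}$. The function $\KL(Q\|P')+\ip{\theta}{y-\E_QT}$ is convex in $Q$ and affine in $\theta$, and the ball $|\theta|\le R$ is compact. The minimax theorem~\cite{Fan} and \eqref{eq:dv} therefore give
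\begin{equation}\label{eq:dual}
\inf_Q\big\{\KL(Q\|P')+R|\E_QT-y|\big\}=\max_{|\theta|\le R}\big\{\ip\theta y-\psi(\theta)\big\}.
\end{equation}
Choose a maximizer $\theta$ as a measurable function of $Y$. Put $w=(-\psi(\theta),\theta)$ and $h=\ip wz$. Then $\E_{P'}e^h=1$ and $|w|\le2\rho^2$, and the value of \eqref{eq:dual} is $\ip wY/Y_0$.

By Fact~\ref{fact:gen} and Lemma~\ref{lem:priv}, outside a negligible event we have $h(x_i)\le L$ for all retained records. Hence $h(x_i)\le\phi_i:=\phi(h(x_i))$.

\emph{The noise is a reweighting.} Write $M=M(\bar u)$ and $\zeta_i=c_iz_i^\top M^{-1/2}g$. Since $\sum_ic_i^2z_iz_i^\top=M-\gamma I$, we have
\[
Y=\sum_i(1+\zeta_i)c_iz_i+\gamma M^{-1/2}g,\qquad \sum_i\zeta_i^2\le|g|^2,\qquad|\gamma M^{-1/2}g|\le\sqrt\gamma\,|g| .
\]
Given the weights, $\zeta_i$ is Gaussian with variance $\ell_i(\bar u)$. By Lemma~\ref{lem:inv}, the following hold outside a negligible event: $c_i=1$ for all but $2BD$ indices, $|\zeta_i|\le1/2$ for all $i$, and $|g|^2\le2DL$. In particular, $Y_0\ge(m-2BD)/2-|g|\ge m/4$.

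\emph{The bound.} The coefficients $(1+\zeta_i)c_i$ are nonnegative, and $\sqrt\gamma|w|\le1$. Also $(c_i-1)\phi_i\le2$ and $|\zeta_i\phi_i|\le\phi_i^2/16+4\zeta_i^2$. Therefore
\[
\ip wY\le\sum_i(1+\zeta_i)c_i\phi_i+|g|\le\sum_i\big(\phi_i+\phi_i^2/16\big)+4BD+4|g|^2+|g| .
\]
By Lemma~\ref{lem:unif} with $c\equiv1$, and by \eqref{eq:phi}, the last sum is at most $m\E_{P'}(e^h-1)+O(DL^3)=O(DL^3)$. So \eqref{eq:dual} is $O(DL^5/m)$. A near-minimizer $Q$ shows that $y$ is a proxy of the stated quality. This $Q$ is supported on $\{|T|\le\rho\}$, which also gives $|y|\le\rho+1$.\qed

\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

We use the ellipsoid method with accuracy certificates, in the following form.

\begin{fact}[\cite{NOR}]
Let $\Theta$ be a convex body given by a separation oracle. Suppose it lies in the ball of radius $R$ about the origin and contains a ball of radius $1/R$. Suppose each query $\theta_t\in\Theta$ is answered by an arbitrary vector $g_t$ with $|g_t|\le V$. In time polynomial in $d$ and $\log(2+RV/\eta)$, the method makes queries $\theta_t$ and finds convex weights $\pi_t$ such that
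\[
\sum_t\pi_t\ip{g_t}{\theta_t-\theta}\le\eta\qquad\text{for all }\theta\in\Theta .
\]
\end{fact}

To answer the query $\theta_t$, run Algorithm~\ref{alg:stat} with constant privacy parameters on fresh samples from $P_{\theta_t}$. Call the output $m_t$, and answer $g_t=m_t-y$. By Lemma~\ref{lem:util} and a union bound, polynomially many samples ensure the following with probability $1-\beta/4$: every $m_t$ is an $\eta$-proxy for $P_{\theta_t}$, and $\log(2+|m_t|)$ is polynomially bounded. Let $Q_t$ be the distribution that witnesses the proxy. Define
\[
\bar\theta=\sum_t\pi_t\theta_t,\qquad P_0=\sum_t\pi_tP_{\theta_t},\qquad m_0=\sum_t\pi_tm_t,\qquad Q_0=\sum_t\pi_tQ_t .
\]

For (a), Fact~\ref{fact:sub}(a) gives $A(\theta)\ge A(\theta_t)+\ip{\theta-\theta_t}{m_t}-\eta$. Average over $t$, and use the convexity of $A$ and the certificate. This gives $A(\theta)\ge A(\bar\theta)+\ip{\theta-\bar\theta}y-2\eta$.

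In (b), the first two bounds follow from convexity and $\TV\le\sqrt\KL$. Now suppose $y$ is a $\kappa$-subgradient at $\theta$. Then
\begin{align*}
\KL(Q_t\|P_\theta)&=\KL(Q_t\|P_{\theta_t})+\ip{\theta_t-\theta}{\E_{Q_t}T}-A(\theta_t)+A(\theta)\\
&\le\eta+\ip{\theta_t-\theta}{m_t-y}+\kappa .
\end{align*}
Average over $t$, and use the convexity of $\KL$ and the certificate.\qed

\subsection{Proof of Lemma~\ref{lem:lewis}}\label{app:lewis}

Put $N(M)=\gamma I+\E_{P_0}[c_Mzz^\top]$. If $M'\preceq tM$ with $t\ge1$, then $r_{M'}\ge r_M/\sqrt t$, and so $c_{M'}\le tc_M$. Hence
\begin{equation}\label{eq:mono}
M'\preceq tM\quad\Longrightarrow\quad N(M')\preceq tN(M).
\end{equation}

Start from $M_0=bI$ with $b=16R^2D$. By \eqref{eq:c}, $c_{M_0}|z|^2\le\sqrt{bD}\,|z|$. Since $\E_{P_0}|z|\le2R$, it follows that $N(M_0)\preceq M_0$. Put $K=\lceil3D\ln(b/\gamma)\rceil+1$ and $\tau=1/(8DK)$.

In step $k<K$, form the empirical version $\hat N$ of $N(M_k)$ from fresh samples, and set $M_{k+1}=\hat N+\tau M_k$. Stop and output $M_k$ if $M_{k+1}\succeq M_k/2$, or if $k=K-1$.

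By \eqref{eq:c}, the random matrix $c_{M_k}M_k^{-1/2}zz^\top M_k^{-1/2}$ has norm at most $D/a$. By Hoeffding's inequality, applied to each entry, polynomially many samples ensure that with probability $1-e^{-L}$,
\[
N(M_k)\preceq M_{k+1}\preceq N(M_k)+2\tau M_k\qquad\text{in every step.}
\]

Put $t_k=1+2\tau k\le1+1/(4D)$. We claim that $N(M_k)\preceq t_kM_k$. If this holds for $k$, then $M_{k+1}\preceq t_{k+1}M_k$. So \eqref{eq:mono} gives $N(M_{k+1})\preceq t_{k+1}N(M_k)\preceq t_{k+1}M_{k+1}$, which proves the claim by induction.

Whenever $M_{k+1}\not\succeq M_k/2$, we have $\det M_{k+1}\le\frac12t_{k+1}^{D-1}\det M_k\le e^{-0.4}\det M_k$. All the matrices dominate $\gamma I$, so this cannot happen $K$ times. The output $M$ therefore satisfies
\[
M/3\preceq(\tfrac12-2\tau)M\preceq N(M)\preceq2M .
\]

Finally, $1/(c_M+a)\le1+c_Mr_M^2$, as one checks in each of the cases $r_M\le1$, $1\le r_M\le1/a$ and $r_M\ge1/a$. Also $\E_{P_0}[c_Mr_M^2]\le\mathrm{tr}(M^{-1}N(M))/D\le2$. This gives the first bound of the lemma.\qed

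\subsection{Proof of Lemma~\ref{lem:util2}}\label{app:util2}

Write $P_*=P_{\theta^*}$, $\E_*=\E_{P_*}$ and $c=c_M$, and write $\|\cdot\|$ for $\|\cdot\|_{M^{-1}}$.

\emph{The first stage.} Condition on all steps before the computation of $Y$, and assume they succeed. Then $y$ is an $(a/2)$-proxy for $P_*$, so Lemma~\ref{lem:decode} gives $\KL(Q_0\|P_*)\le a$. Since $\TV(Q_0,P_0)\le a/(20D)$, Lemma~\ref{lem:lewis} and \eqref{eq:c} give
\[
N:=\gamma I+\E_{Q_0}[czz^\top]\succeq M/4,\qquad\E_{Q_0}[1/\omega]\le4 .
\]
The densities satisfy $p_*\le2q_0+2(\sqrt{p_*}-\sqrt{q_0})^2$, and $1/\omega\le1/a$. Hence
\begin{equation}\label{eq:inv}
\E_*[1/\omega]\le8+2H^2(Q_0,P_*)/a\le10 .
\end{equation}

\emph{The noise is a reweighting of $Q_0$.} For $V\in\R^D$, put $\zeta_V(x)=c(x)z(x)^\top N^{-1}V$. Then
\[
V=\E_{Q_0}[\zeta_Vz]+\gamma N^{-1}V,\qquad|\gamma N^{-1}V|\le2\sqrt\gamma\|V\|,\qquad|\zeta_V|\le4c\|z\|\|V\| .
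\]
Let $G=sM^{1/2}g$. For each $x$, the variable $\zeta_G(x)$ is a centered Gaussian. Its variance is at most $16s^2c^2\|z\|^2\le16s^2D\le a^2/(16L)$. So $|\zeta_G(x)|>a/2$ with probability at most $2e^{-2L}$.

Let $E=\{x:|\zeta_G(x)|>a/2\}$. By Markov's inequality, outside a negligible event we have $Q_0(E)\le e^{-L}$, and also $\|G\|=s|g|\le1$. Put $G'=\E_{Q_0}[1_E\zeta_Gz]$. By \eqref{eq:c},
\[
\|G'\|\le4De^{-L}/a\le1,\qquad|\zeta_{G'}|\le4\sqrt D\,\|G'\|\le a/2 .
\]
Setting $\zeta=1_{E^c}\zeta_G+\zeta_{G'}$, we obtain
\begin{equation}\label{eq:G}
|\zeta|\le a\ \text{ everywhere},\qquad\big|G-\E_{Q_0}[\zeta z]\big|\le4\sqrt\gamma .
\end{equation}

In particular, the first coordinate of $G$ is at most $2a$ in absolute value. By \eqref{eq:inv} and Jensen's inequality, $\E_*\omega\ge1/10$. So Hoeffding's inequality gives $Y_0\ge1/20$ outside a negligible event.

\emph{The subgradient inequality.} Let $\tilde A$ be the log-partition function of the family $\{\tilde P_\theta\}$. This family has $\E|T|\le2R/a$, so $\tilde A$ is $(2R/a)$-Lipschitz on $\Theta$. Let $\theta$ maximize
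\[
\Gamma(\theta)=\ip{\theta-\theta^*}{Y_1/Y_0}-\tilde A(\theta)+\tilde A(\theta^*)
\]
over $\Theta$. Put $w=(\tilde A(\theta^*)-\tilde A(\theta),\,\theta-\theta^*)$ and $h=\ip wz$. Then
\[
\Gamma(\theta)=\ip wY/Y_0,\qquad|w|\le3R^2/a,\qquad\E_*[\omega(e^h-1)]=0,\qquad\E_*e^h\le2/a .
\]
The function $h$ depends on $S_2$ only through $Y$, which is $(1,e^{-L})$-DP. By Fact~\ref{fact:gen}, outside a negligible event, $h\le\phi:=\phi\circ h$ on $S_2$.

Put $q=dQ_0/dP_*$ and $\nu=(a+\zeta)q$, so that $0\le\nu\le2aq$. We bound the three terms of $Y$ using Lemma~\ref{lem:unif}, the inequality $R|\E_{Q_0}T-m_0|\le\eta$, and \eqref{eq:G}. Since $DL^3/n=O(a^2)$ and $\sqrt\gamma|w|=O(a^2)$, this gives
\begin{equation}\label{eq:wY}
\ip wY\le\E_*[c(\phi+\phi^2/8)]+\E_*[\nu h]+O(a^2).
\end{equation}

Let $k(t)=t\ln t-t+1$. We claim that at every point,
\begin{equation}\label{eq:point}
\nu h-a(e^h-1)-c\phi^2/8\le36a^2/\omega+Ca\,k(q).
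\end{equation}
Maximizing over $h$ shows that $\nu h-a(e^h-1)\le a\,k(\nu/a)$. There are two cases.
\begin{itemize}
\item If $q>2$, then $k(\nu/a)\le k(2q)\le Ck(q)$, which gives \eqref{eq:point}.
\item If $q\le2$, then $\nu\le4a$, so $a\,k(\nu/a)\le3a$. Also $\nu h-a(e^h-1)\le(\nu-a)h\le3a|h|$. Since $\min\{1,|h|\}\le|\phi|$, the left side of \eqref{eq:point} is at most both $3a$ and $3a|\phi|-c\phi^2/8\le18a^2/c$. The smaller of $3a$ and $18a^2/c$ is at most $36a^2/\omega$.
\end{itemize}

Substitute \eqref{eq:point} into \eqref{eq:wY}. Using \eqref{eq:inv}, the bound $\E_*k(q)=\KL(Q_0\|P_*)\le a$, and then \eqref{eq:phi}, we get
\[
\ip wY\le\E_*\big[c(\phi+\phi^2/4)+a(e^h-1)\big]+O(a^2)\le\E_*[\omega(e^h-1)]+O(a^2)=O(a^2).
\]
Thus $Y_1/Y_0$ is an $O(a^2)$-subgradient at $\theta^*$ for the reweighted family. Lemma~\ref{lem:decode}(a) and Fact~\ref{fact:sub}(b) now give $H^2(\tilde P_{\hat\theta},\tilde P_{\theta^*})=O(a^2)$.

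\emph{Removing the weights.} Put $t=\E_*\omega/\E_{P_{\hat\theta}}\omega$ and $f=\sqrt{tp_{\hat\theta}}-\sqrt{p_*}$. Then $\int\omega f^2=\E_*[\omega]\,H^2(\tilde P_{\hat\theta},\tilde P_{\theta^*})=O(a^2)$. By $\omega\ge a$, the Cauchy--Schwarz inequality and \eqref{eq:inv},
\[
\int|tp_{\hat\theta}-p_*|\le\int f^2+2\int\sqrt{p_*}\,|f|\le\frac1a\int\omega f^2+2\Big(\E_*[1/\omega]\int\omega f^2\Big)^{1/2}=O(a).
\]
This also bounds $|t-1|$, so $\TV(P_{\hat\theta},P_*)=O(a)$.

The two calls to \textsc{Decode} fail with total probability at most $\beta/2$. All other excluded events are negligible.\qed

\end{document}
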